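# Block-Randomized Stochastic Proximal Gradient for Tensor Factorization Without Bounded Iterates: The Exact Rate Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies `BrasCPD`, the fiber-sampling algorithm of Fu, Ibrahim, Wai, Gao and Huang for the canonical polyadic decomposition (CPD). Its convergence theory assumes bounded iterates and, in the regularized case, vanishing gradient noise. We remove both assumptions and determine the resulting worst-case rate. For an order-$N$ tensor, any fixed batch size, and stepsizes $\alpha r^{-\beta}$ with $1-1/N<\beta<1$ and $\alpha$ below an explicit bound, the mean squared stationarity residual over $R$ iterations is $O(R^{-\kappa})$ up to a logarithm, where
$$\kappa=\min\{1-\beta,\ (2N-1)\beta-(2N-2)\}.$$
For $N\ge3$ we prove that this exponent is exact. In particular, the original guarantee holds without boundedness when $\beta>(2N-2)/(2N-1)$, and can fail for every smaller $\beta$. A simple stepsize safeguard restores the guarantee for all Robbins–Monro schedules.

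**Index Terms:** Canonical polyadic decomposition, stochastic proximal gradient, diverging factors, lower bounds.

## I. Introduction

Computing the CPD of a large dense tensor is expensive, because batch methods read the whole tensor at every iteration. `BrasCPD` [1] instead draws one mode and a few fibers, and takes a proximal gradient step on one factor.

The main result of [1] is that $\liminf_r\mathbb E\|\nabla f(\theta^{(r)})\|^2=0$ under Robbins–Monro stepsizes, *provided that the iterates are bounded* [1, Prop. 1]. Its regularized counterpart also requires summable gradient variances [1, Prop. 2], which a fixed batch size does not generally provide. Neither result states a rate.

Boundedness is a substantial assumption for CPD. A best low-rank approximation need not exist, in which case every minimizing sequence diverges [2]. The curvature of the loss and the sampling noise both grow with the factors.

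Later work on stochastic CPD added importance sampling [3], mirror descent without vanishing noise [4], and variance reduction with inertia [5]. For general composite problems, Davis and Drusvyatskiy [6] obtained an $O(R^{-1/2})$ rate with a fixed batch. To our knowledge, all these analyses need bounded iterates or regularity constants that are uniform along the run.

Less is known without such constants. Patel, Zhang and Tian [7] show that stochastic gradient iterates either approach stationarity or diverge, without a rate. Mai and Johansson [8] use a priori growth bounds for clipped steps on convex problems. For deep linear networks, Nguegnang et al. [9] prove boundedness and convergence after adding a high-degree penalty, and leave the unpenalized case open. These results do not determine how `BrasCPD` behaves when its factors diverge.

**Contributions.**

- **Convergence without boundedness or variance decay.** We prove convergence, with a rate, for the unmodified algorithm. The result covers every tensor, rank, initialization and batch size. Its hypotheses can be checked before the run.
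- **A matching lower bound.** We construct instances that attain the rate exponent. For third-order tensors, the critical stepsize exponent is $4/5$, rather than the Robbins–Monro value $1/2$. The best rate exponent is $1/6$.
- **A safeguard for all Robbins–Monro schedules.** One scalar rescaling of the stepsize gives an unconditional guarantee that contains [1, Prop. 1]. For nonnegative CPD, the resulting iterates are almost surely bounded.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $[k]=\{1,\dots,k\}$. Iterations start at $r=1$, and $\mathbb E_r$ conditions on the first $r-1$ of them. The letters $c,C$ denote positive deterministic constants that do not depend on $r$ and may change between lines.

## II. Background

### A. CPD and BrasCPD

Let $X\in\mathbb R^{I_1\times\cdots\times I_N}$ with $N\ge2$, and let $\theta=(A_1,\dots,A_N)$ with $A_n\in\mathbb R^{I_n\times F}$. Define
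$$M(\theta)=\sum_{k=1}^FA_1(:,k)\circ\cdots\circ A_N(:,k),\qquad f(\theta)=\tfrac12\|M(\theta)-X\|^2 .$$
The mode-$n$ unfolding $X_n$ has $J_n=\prod_{m\ne n}I_m$ rows, called fibers. The corresponding unfolding of $M$ is $H_nA_n^\top$, where $H_n$ is the Khatri–Rao product of the other factors.

At iteration $r$, `BrasCPD` draws a uniform mode $n$ and a uniform set $\mathcal F$ of $B$ fibers of that mode. It changes only the $n$th factor:
$$G_n=\tfrac1B\big(H_n(\mathcal F)A_n^\top-X_n(\mathcal F)\big)^\top H_n(\mathcal F),\qquad A_n\leftarrow{\sf Prox}_{\alpha_rh_n}(A_n-\alpha_rG_n).\tag{1}$$
Here $h_n$ is a regularizer, and the proximal step is scaled as in the proof of [1, Prop. 2].

### B. Regularizers and Stationarity

Given $n$, the mean of $G_n$ is $g_n(\theta)=\nabla_{A_n}f(\theta)/J_n$. Thus (1) targets $\Phi=f+\sum_nJ_nh_n$. The weights $J_n$ only rescale the regularizers. We measure stationarity by $P=(P_1,\dots,P_N)$, where
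$$P_n(\theta)=A_n-{\sf Prox}_{h_n}\big(A_n-g_n(\theta)\big).$$
This residual vanishes exactly at stationary points of $\Phi$. When $h_n=0$, it equals $\nabla_{A_n}f/J_n$. Its proximal parameter is fixed, as is usual for fixed batches [6], whereas [1, Prop. 2] uses the parameter $\alpha_r$.

**Assumption 1.** Each $h_n$ is closed, proper, convex and nonnegative. Either $h_n(0)=0$, or $h_n$ has bounded domain.

This covers the unconstrained case and every convex entry of [1, Table I]: norm penalties, and nonnegativity, monotonicity and simplex constraints.

Fix the initialization $\theta^{(1)}$. Let $D\ge1$ bound the squared norm of every fiber of $X$. Let $\rho_1\ge1$ bound each $\|A_n^{(1)}\|^2$, and also $\|A\|^2$ on each bounded domain in Assumption 1.

## III. Convergence Properties

### A. Upper Bound

The starting point is that one step can enlarge a factor only by an amount determined by the data.

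**Fact 1.** Suppose $\max_m\|A_m\|^2\le\rho$, and put $\psi=\frac1B\|H_n(\mathcal F)A_n^\top-X_n(\mathcal F)\|^2$. Then $\|G_n\|^2\le\rho^{N-1}\psi$. If $h_n(0)=0$, the updated factor satisfies
$$\|A_n^+\|^2\le\|A_n\|^2+\alpha_rD-\alpha_r(1-\alpha_r\rho^{N-1})\psi.\tag{2}$$

Indeed, each row of $H_n$ has squared norm at most $\rho^{N-1}$, so Jensen's inequality gives the first claim. Next,
$$2\langle G_n,A_n\rangle=\psi+\tfrac1B\|H_n(\mathcal F)A_n^\top\|^2-\tfrac1B\|X_n(\mathcal F)\|^2\ge\psi-D.$$
Inequality (2) follows because the proximal map is nonexpansive and fixes $0$.

Define
$$\kappa(\beta)=\min\{1-\beta,\ (2N-1)\beta-(2N-2)\}.$$

**Proposition 1.** Let Assumption 1 hold. Let $\alpha_r>0$ be deterministic, put $\rho_r=\rho_1+D\sum_{j<r}\alpha_j$, and suppose
$$\alpha_r\rho_r^{N-1}\le1\quad\text{for all }r.\tag{3}$$
For every batch size $1\le B\le\min_nJ_n$, the following hold.

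(a) On every run, $\max_n\|A_n^{(r)}\|^2\le\rho_r$.

(b) If $\sum_r\alpha_r=\infty$ and $\alpha_r\rho_r^{2N-2}\to0$, then
$$\frac{\sum_{r\le R}\alpha_r\,\mathbb E\|P(\theta^{(r)})\|^2}{\sum_{r\le R}\alpha_r}\longrightarrow0 .$$
In particular, $\liminf_r\mathbb E\|P(\theta^{(r)})\|^2=0$, and $\liminf_r\|P(\theta^{(r)})\|=0$ almost surely.

(c) If $\alpha_r=\alpha r^{-\beta}$ with $1-1/N<\beta<1$, then
$$\frac1R\sum_{r\le R}\mathbb E\|P(\theta^{(r)})\|^2=O(R^{-\kappa(\beta)}),$$
with an extra factor $\log R$ when $\beta=1-1/(2N)$. Almost surely, the same average without the expectation is $O(R^{-\kappa(\beta)}\log^3R)$.

The proof is in Appendix A. For the schedules in (c), condition (3) holds whenever
$$\alpha\Big(\rho_1+\frac{D\alpha}{1-\beta}\Big)^{N-1}\le1 .$$

### B. Lower Bound

Both terms in $\kappa$ are necessary, even without regularization.

**Proposition 2.** Let $N\ge3$, $B=1$, $h_n=0$, and $\alpha_r=\alpha r^{-\beta}$. For every $\beta\in[0,1)$ and $\varepsilon>0$, there exist $X$, $F$, $\theta^{(1)}$ and $\alpha_0>0$ such that the following hold for every $\alpha\in(0,\alpha_0]$.

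(a) If $\beta\ge1-1/N$, then
$$\mathbb E\|\nabla f(\theta^{(r)})\|^2\ge r^{-\kappa(\beta)-\varepsilon}\quad\text{for all large }r.$$
Moreover, with probability at least $1/2$, $\|\theta^{(r)}\|^2\ge r^{1-\beta-\varepsilon}$ for all large $r$.

(b) If $\beta<1-1/N$, then $\mathbb E\|\nabla f(\theta^{(r)})\|^2\to\infty$.

The proof is in Appendix B. Write $\beta_\star=(2N-2)/(2N-1)$. For $N\ge3$ and small $\alpha$, the two propositions give the following picture.

| Stepsize exponent | Worst-case mean squared residual |
|---|---|
| $0\le\beta<\beta_\star$ | tends to infinity |
| $\beta_\star<\beta\le1-\frac1{2N}$ | decays with exact exponent $(2N-1)\beta-(2N-2)$ |
| $1-\frac1{2N}\le\beta<1$ | decays with exact exponent $1-\beta$ |

The best exponent among these schedules is therefore $1/(2N)$.

**Remark 1.** The lower bound uses a large rank and a structured initialization, and makes no claim about random initializations. Part (a) is driven by an event of probability at least $1/2$, while part (b) uses rare sample paths. We do not decide whether the lower limit is zero at the single value $\beta=\beta_\star$.

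## IV. An Adaptive Stepsize Safeguard

By Proposition 2, the Robbins–Monro conditions alone are insufficient. A norm-dependent stepsize, similar in spirit to those in [8], [9], repairs this. Given deterministic $\gamma_r>0$, set
$$\rho_r=\max\Big\{\rho_1,\ \max_{j\le r,\,n}\|A_n^{(j)}\|^2\Big\},\qquad\alpha_r=\gamma_r(\rho_1/\rho_r)^{N-1}.\tag{4}$$

**Proposition 3.** Let Assumption 1 hold, with $\sum\gamma_r=\infty$ and $\sum\gamma_r^2<\infty$. Put $\Gamma_r=1+\sum_{j\le r}\gamma_j$. Under (4), for every batch size,
$$\sum_r\gamma_r\,\Gamma_r^{-(1-1/N)}\,\mathbb E\|P(\theta^{(r)})\|^2<\infty .$$
Hence $\liminf_r\mathbb E\|P(\theta^{(r)})\|^2=0$ and $\min_{r\le R}\mathbb E\|P(\theta^{(r)})\|^2=O(\Gamma_R^{-1/N})$.

If each $h_n$ is the indicator of the nonnegative orthant and $\theta^{(1)}\ge0$, then almost surely the iterates are bounded and $\sum_r\gamma_r\|P(\theta^{(r)})\|^2<\infty$.

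The proof is in Appendix C.

**Remark 2.** Suppose the unmodified iterates are uniformly bounded, as assumed in [1]. For large enough $\rho_1$, rule (4) then gives $\alpha_r=\gamma_r$ throughout. Thus Proposition 3 contains [1, Prop. 1].

## V. Conclusion

`BrasCPD` approaches stationarity with a fixed batch and without any assumption on its iterates, provided that its stepsizes are small enough and decay at a rate dictated by the tensor order. We identified the critical decay exponent and the exact worst-case rate exponent. The endpoint $\beta_\star$ and the coordinatewise adaptive method `AdaCPD` of [1] are not settled here.

## Appendix A: Proof of Proposition 1

### A. Preliminaries

We adapt the Moreau envelope argument of [6] to block updates and to a parameter that shrinks as the factors grow. Each iterate takes finitely many values, so measurability and integrability at finite times are automatic. Write $\|\theta\|_J^2=\sum_nJ_n\|A_n\|^2$ and $f_r=f(\theta^{(r)})$.

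**Lemma 1.** There is a constant $c_0\ge2$ with the following property. Suppose $\alpha_r$ and $\rho_r\ge\rho_1$ are determined before iteration $r$, and $\max_n\|A_n^{(r)}\|^2\le\rho_r$. Define
$$\lambda_r=\frac1{c_0\rho_r^{N-1}},\qquad V_r=\min_{\theta'}\Big\{\Phi(\theta')+\frac{\|\theta'-\theta^{(r)}\|_J^2}{2\lambda_r}\Big\}\ge0.$$
Then $f_r\le2V_r$. If also $\alpha_r\le\lambda_r$ and $\rho_{r+1}\le\rho_r+D\alpha_r$ on every run, then
$$\mathbb E_rV_{r+1}\le V_r-\frac{\alpha_r}{18N}\|P(\theta^{(r)})\|^2+2c_0\alpha_r^2\rho_r^{2N-2}f_r.\tag{5}$$

*Proof.* Drop the index $r$ and put $L=\rho^{N-1}$. Let $\mathcal K=\{\theta':\max_n\|A_n'\|\le2\sqrt\rho\}$. By multilinearity and $\rho\ge1$, on $\mathcal K$ we have $f\le C\rho^N$, the map $M$ is $C\sqrt L$-Lipschitz, and $g=(g_n)_n$ is $CL$-Lipschitz. These constants do not depend on $\rho$.

The minimum defining $V$ is attained at some $\hat\theta$, by coercivity. If $f$ is omitted, the objective is $1/\lambda$-strongly convex in $\|\cdot\|_J$. Its minimizer $\tilde\theta$ then has blocks ${\sf Prox}_{\lambda h_n}(A_n)$, each of norm at most $\sqrt\rho$. Comparing the two minimizers gives
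$$\|\hat\theta-\tilde\theta\|_J^2\le2\lambda f(\tilde\theta)\le2C\rho/c_0 .$$
For large $c_0$, it follows that $\hat\theta\in\mathcal K$. Enlarging $c_0$ and writing $v=(\theta-\hat\theta)/\lambda$, we obtain
$$\|g(\theta)-g(\hat\theta)\|_J\le\tfrac12\|v\|_J,\qquad f(\theta)\le2f(\hat\theta)+\|M(\theta)-M(\hat\theta)\|^2\le2V.$$

Optimality of $\hat\theta$ gives, for every $s>0$,
$$\hat A_n={\sf Prox}_{sh_n}\big(\hat A_n+sv_n-sg_n(\hat\theta)\big).$$
Taking $s=1$ and using nonexpansiveness,
$$\|P(\theta)\|\le\|P(\theta)\|_J\le\lambda\|v\|_J+(1-\lambda)\|v\|_J+\tfrac12\|v\|_J=\tfrac32\|v\|_J.\tag{6}$$
Taking $s=\alpha$, the updated block satisfies
$$\|A_n^+-\hat A_n\|\le\big\|(\lambda-\alpha)v_n-\alpha(g_n(\theta)-g_n(\hat\theta))-\alpha(G_n-g_n(\theta))\big\|.$$
Given $n$, the term $G_n-g_n(\theta)$ is centered. By Fact 1 and $\mathbb E_r[\psi\mid n]=2f/J_n$, its second moment is at most $2Lf/J_n$. Averaging over the fibers and the mode gives
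$$\begin{aligned}\mathbb E_r\|\theta^+-\hat\theta\|_J^2&\le\Big[\big(1-\tfrac1N\big)\lambda^2+\tfrac1N\big(\lambda-\tfrac\alpha2\big)^2\Big]\|v\|_J^2+2\alpha^2Lf\\&\le\Big(1-\frac\alpha{2N\lambda}\Big)\lambda^2\|v\|_J^2+2\alpha^2Lf.\end{aligned}$$
If $c_0\ge4N(1+D)^{N-1}$, then
$$\lambda_r/\lambda_{r+1}\le(1+D\alpha)^{N-1}\le1+\frac{\alpha}{4N\lambda}\le2.$$
Using $\hat\theta$ as a trial point for $V_{r+1}$ therefore yields
$$\mathbb E_rV_{r+1}\le V_r-\frac\alpha{8N}\|v\|_J^2+2c_0\alpha^2L^2f.$$
Together with (6), this proves (5). ∎

### B. Proof

Part (a) follows by induction from (2) and (3). Blocks with bounded domain always have squared norm at most $\rho_1$.

In (b) and (c) we have $\alpha_r\rho_r^{N-1}\to0$. Hence $\alpha_r\le\lambda_r$ for all $r$ beyond some deterministic $r_0$. We first show that
$$\sum_{r\le R}\alpha_r\mathbb Ef_r\le C\rho_{R+1}.\tag{7}$$
If all domains are bounded, then $f_r\le C$ and (7) is immediate. Otherwise choose $n$ with $h_n(0)=0$. For $r\ge r_0$, inequality (2) gives
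$$\mathbb E_r\|A_n^{(r+1)}\|^2\le\|A_n^{(r)}\|^2+\alpha_rD-\frac{\alpha_rf_r}{NJ_n},$$
which telescopes to (7).

Put $\epsilon_r=\alpha_r\rho_r^{2N-2}$. Summing (5) gives
$$\sum_{r\le R}\alpha_r\mathbb E\|P(\theta^{(r)})\|^2\le C+C\sum_{r\le R}\epsilon_r\,\alpha_r\mathbb Ef_r.\tag{8}$$
In (b), $\epsilon_r\to0$, so by (7) the right side is $o(\sum_{r\le R}\alpha_r)$. Fatou's lemma gives the almost sure statement.

In (c), $\epsilon_r=O(r^{-\kappa_2})$ with $\kappa_2=(2N-1)\beta-(2N-2)$. By (7), the indices in $[2^k,2^{k+1})$ contribute $O(2^{k(1-\beta-\kappa_2)})$ to (8). Summing over $k$ and dividing by $R\alpha_R$ proves the bound in expectation. Markov's inequality and the Borel–Cantelli lemma along $R=2^k$ give the almost sure bound. ∎

## Appendix B: Proof of Proposition 2

### A. An Invariant Subspace

Let $I\ge N$ and $K=I-N+1$. Let $X\in\mathbb R^{I\times\cdots\times I}$ have ones on its diagonal and zeros elsewhere. Identify an entry $e=(i_1,\dots,i_N)$ with the subset $\{(n,i_n):n\in[N]\}$ of $\mathcal V=[N]\times[I]$. Let $\Omega$ consist of the entries
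$$d_i=(i,\dots,i),\quad i\in[I],\qquad w_j=(j,j+1,\dots,j+N-1),\quad j\in[K].$$
Index the columns of the factors by the group
$$\mathcal S=\Big\{\sigma\in\{\pm1\}^{\mathcal V}:\ \prod_{v\in e}\sigma_v=1\text{ for all }e\in\Omega\Big\},\qquad F=|\mathcal S|.$$
For $x\in\mathbb R^{\mathcal V}$, define $\theta(x)$ by $A_n(i,\sigma)=F^{-1/N}\sigma_{(n,i)}x_{(n,i)}$. Put $m_e=\prod_{v\in e}x_v$.

**Lemma 2.** The entry $e$ of $M(\theta(x))$ equals $m_e$ if $e\in\Omega$, and equals $0$ otherwise.

*Proof.* The entry is $m_e$ times the average of the character $\prod_{v\in e}\sigma_v$ over $\mathcal S$. This average is $1$ if the indicator of $e$ is a sum modulo $2$ of indicators of members of $\Omega$. Otherwise it is $0$.

Suppose $e$ is such a sum, using $d_i$ for $i\in\mathcal D$ and $w_j$ for $j\in\mathcal W$. For each $n$, the sets $\mathcal D$ and $\mathcal W+n-1$ then differ in exactly the element $i_n$. Hence $|\mathcal D|-|\mathcal W|=\pm1$, and the larger set contains $N$ consecutive translates of the smaller one. If the smaller set were nonempty, the sizes would differ by at least $N-1\ge2$. So it is empty, and $e\in\Omega$. ∎

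Consequently,
$$f(\theta(x))=\varphi(x):=\tfrac12\sum_{e\in\Omega}(m_e-X_e)^2,\qquad\|\nabla\varphi(x)\|\le C\|\nabla f(\theta(x))\|.$$
Distinct members of $\Omega$ agree in at most one coordinate, so each fiber contains at most one of them. Also, $\prod_{v'\in e\setminus\{v\}}\sigma_{v'}=\sigma_v$ for $v\in e\in\Omega$. Substitution into (1) now shows that the subspace $\{\theta(x)\}$ is invariant.

To describe the induced process, put $p=1/(NI^{N-1})$ and $a_r=F^{-(N-2)/N}\alpha_r=:ar^{-\beta}$. Each *move* $(e,v)$ with $v\in e\in\Omega$ has probability $p$ and performs
$$x_v\leftarrow x_v-a_r(m_e-X_e)\,\partial m_e/\partial x_v.\tag{9}$$
Otherwise nothing changes. This idle outcome has probability at least $p$, since $|\Omega|<I^{N-1}$. The mean increment is $-pa_r\nabla\varphi$.

We take $a\le1/2$ and write
$$t_r=1+\sum_{j<r}a_j,\qquad u_n=x_{(n,1)},\qquad\Pi=u_2\cdots u_N.$$

### B. Slow Divergence of the Factors

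Let $1-1/N\le\beta<1$. Choose $I$ so that $\delta=N(N-1)/I\le1/2$. Define
$$S_r=t_r^{1/(1+\delta)},\qquad L_r=S_r^{N-1},\qquad\eta_r=a_rL_r,\qquad\ell_r=\log(r+2).$$
In this subsection, constants do not depend on $a$ unless written $C_a$. We have $ar^{1-\beta}\le t_r\le Cr^{1-\beta}$, and hence $a_rt_r^{N-1}\le Ca$. Since $N\ge3$, it follows that
$$\eta_r\le CaS_r^{-2\delta},\qquad\eta_r\le Car^{-\beta\delta/(1+\delta)},\qquad\ell_r^2\le Ca^{-1/2}S_r^\delta.\tag{10}$$

For $S\ge1$, define a comparison point by $z_v(S)=S^{b_v/2}$, where
$$b_{(1,i)}=1-N+\frac{Ni}I,\qquad b_{(N,i)}=1-\frac{Ni}I,\qquad b_{(n,i)}=1\quad(1<n<N).$$
These exponents are at most $1$. They sum to $0$ over each $d_i$ and to $-\delta$ over each $w_j$. Thus $\varphi(z(S))=KS^{-\delta}/2$.

Initialize at $x^{(1)}=z(S_0)$, with $S_0$ so large that $\varphi(x^{(1)})\le1/16$. Write $\varphi_r=\varphi(x^{(r)})$.

**Lemma 3.** There is a constant $\Lambda$ such that, for all small $a$, there are decreasing events $\mathcal E_r$ with the following properties. The event $\mathcal E_r$ is determined before iteration $r$, and
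$$\Pr(\mathcal E_r\setminus\mathcal E_{r+1})\le(r+1)\exp(-8\ell_r^2),\qquad\Pr\Big(\bigcap_r\mathcal E_r\Big)\ge\tfrac12 .$$
On $\mathcal E_r$,
$$x^{(r)}>0,\qquad\varphi_r\le\tfrac18,\qquad\max_v(x_v^{(r)})^2\le\Lambda S_r.\tag{11}$$
On $\mathcal E_{r+1}$,
$$\varphi_r\le C_aS_r^{-\delta}\ell_r^3.\tag{12}$$

*Proof.* We view (9) as approximate mirror descent in $y=\log x$. See [10] for the general link between reparametrization and mirror descent. The constant $\Lambda\ge S_0$ is fixed in Step 3, and $a$ is chosen afterwards.

*Step 1: a regret inequality.* Let $\tau$ be the first index at which (11) fails. For $j<\tau$, all residuals have magnitude at most $1/2$. In particular $m_{d_i}\ge1/2$, which gives $(x_v^{(j)})^{-2}\le CL_j$.

A move multiplies $x_v$ by $1-a_jq_e/x_v^2$, where $q_e=(m_e-X_e)m_e$ and $|q_e|\le1$. This factor is $1+O(\eta_j)$. For small $a$, we therefore have $x^{(j+1)}>0$ and
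$$\|y^{(j+1)}-y^{(j)}\|+|\varphi_{j+1}-\varphi_j|\le C\eta_j,\qquad\|y^{(j)}\|\le C\ell_j.\tag{13}$$

The second derivative of $\frac12(m_e-X_e)^2$ with respect to $\log m_e$ is $m_e(2m_e-X_e)$. Hence $\varphi$ is convex in $y$ on the convex region where all $m_{d_i}\ge1/2$. For $z$ in this region, let
$$\Psi(x,z)=\sum_v\Big[\frac{x_v^2}2\log\frac{x_v}{z_v}-\frac{x_v^2-z_v^2}4\Big].$$
Each summand is nonnegative, and $x_v^2\le8z_v^2+4\Psi(x,z)$.

Let $j\le r<\tau$ and $\|\log z\|\le C\ell_r$. By Taylor's formula, the move $(e,v)$ changes $\Psi$ by at most
$$-a_jq_e\,(y_v^{(j)}-\log z_v)+Ca_j\eta_j\ell_r.$$
By convexity, the conditional mean of the first term is at most $-pa_j(\varphi_j-\varphi(z))$. So, if $z$ is determined before iteration $k\le r$,
$$\Psi(x^{(r+1)},z)+p\sum_{j=k}^ra_j(\varphi_j-\varphi(z))\le\Psi(x^{(k)},z)+C\ell_r\sum_{j=k}^ra_j\eta_j+\sum_{j=k}^r\xi_j.\tag{14}$$
Here the $\xi_j$ are martingale differences, set to zero for $j\ge\tau$, with $|\xi_j|\le Ca_j\|y^{(j)}-\log z\|$.

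For each $r$, we use at most $r+1$ choices of $(k,z)$:

- $r/2\le k\le r$ and $z=x^{(k)}$. With $\nu=r-k+1$, (13) gives $|\xi_j|\le Ca_r\min\{\nu\eta_r,\ell_r\}\le Ca_r\sqrt{\nu\eta_r\ell_r}$.
- $k=1$ and $z=z(S_r)$. Here $|\xi_j|\le Ca_j\ell_r$.

Call these deterministic bounds $\bar\xi_j$. By the Azuma–Hoeffding inequality, each estimate
$$\sum_{j=k}^r\xi_j\le4\ell_r\Big(\sum_{j=k}^r\bar\xi_j^{\,2}\Big)^{1/2}$$
fails with probability at most $\exp(-8\ell_r^2)$. Let $\mathcal E_r$ be the event that all these estimates with terminal index less than $r$ hold. The probability claims follow by a union bound.

We prove the rest by induction. Suppose $\mathcal E_{r+1}$ holds and $r<\tau$. We show that $r+1<\tau$ and that (12) holds.

*Step 2: the loss stays small.* This step uses the suffix-averaging device of Shamir and Zhang [11]. Put
$$T_k=\sum_{j=k}^ra_j,\qquad U_k=\frac1{T_k}\sum_{j=k}^ra_j\varphi_j.$$
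For $r/2\le k\le r$, the first choice in (14) gives $U_k\le\varphi_k+\omega$, where $\omega=C\sqrt{\eta_r}\,\ell_r^2$. Since $T_{k+1}U_{k+1}=T_kU_k-a_k\varphi_k$, for $k<r$ we get
$$U_{k+1}\le U_k+\frac{\omega a_k}{T_{k+1}}\le U_k+\frac{2\omega}{r-k}.$$
Summing over $k$,
$$\varphi_r=U_r\le U_{\lceil r/2\rceil}+C\sqrt{\eta_r}\,\ell_r^3\le\varphi_{\lceil r/2\rceil}+C\sqrt{\eta_r}\,\ell_r^3.\tag{15}$$
The same holds at all smaller indices. Iterate $r\mapsto\lceil r/2\rceil$ down to $1$. By the second bound in (10), the errors sum to at most $C\sqrt a$. With (13), this gives $\varphi_{r+1}\le1/16+C\sqrt a\le1/8$.

*Step 3: the coordinates stay in range.* Use the second choice in (14). Since $t_rS_r^{-\delta}=S_r$, there is a constant $C_0$, independent of $\Lambda$ and $a$, such that
$$\Psi(x^{(1)},z(S_r))+p\,\varphi(z(S_r))\sum_{j\le r}a_j\le C_0S_r .$$
The martingale term is at most $Ca\ell_r^2$, because $\beta>1/2$. By (10) and an integral comparison,
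$$\ell_r\sum_{j\le r}a_j\eta_j\le Ca\ell_r\sum_{j\le r}a_jt_j^{-2\delta/(1+\delta)}\le Ca\ell_rS_r^{1-\delta}.$$
By the last bound in (10), both error terms are at most $C\sqrt aS_r$. So for small $a$,
$$\Psi(x^{(r+1)},z(S_r))+p\sum_{j\le r}a_j\varphi_j\le(C_0+1)S_r.\tag{16}$$
Taking $\Lambda=\max\{S_0,4C_0+12\}$ establishes (11) at $r+1$.

Finally, (16) gives $U_{\lceil r/2\rceil}\le CS_r/(ra_r)\le C_aS_r^{-\delta}$. Combining this with (15) and the first bound in (10) proves (12). ∎

### C. Proof of Part (a)

Fix a small $a$. Constants may now depend on $a$, and we omit the index $r$ where it is clear. Let $\mathcal G_r$ be the event that $\mathcal E_r$ and (12) both hold. It is determined before iteration $r$ and contains $\bigcap_j\mathcal E_j$, so its probability is at least $1/2$.

*Step 1: large curvature.* Let $\mathcal V_0$ be the set of the $N(N-1)$ variables that belong to no $w_j$. It contains $(n,1)$ for every $n\ge2$. On $\mathcal G_r$ we have $\prod_vx_v=\prod_im_{d_i}\ge2^{-I}$. Therefore
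$$\prod_{j=1}^K\big(m_{w_j}^2S^\delta\big)\prod_{v\in\mathcal V_0}\frac{x_v^2}S\ \ge\ 4^{-I}S^{K\delta-N(N-1)}=4^{-I}S^{-(N-1)\delta}.$$
By (11) and (12), every factor on the left is at most $C\ell_r^3$. So for large $r$, every subproduct is at least $S^{-N\delta}$. In particular,
$$m_{w_1}^2\ge S^{-(N+1)\delta},\qquad\Pi^2\ge LS^{-N\delta},\qquad u_2^2\ge S^{1-N\delta}.\tag{17}$$

*Step 2: the first term of $\kappa$.* Put $W_r=\|\nabla\varphi(x^{(r)})\|^2$. The exponents $b_v$ satisfy
$$\sum_vb_vx_v\,\partial_v\varphi=\sum_{e\in\Omega}q_e\sum_{v\in e}b_v=-\delta\sum_jm_{w_j}^2.$$
By Cauchy–Schwarz, (11) and (17),
$$\mathbb EW_r\ge cS_r^{-1-2(N+1)\delta}.\tag{18}$$

*Step 3: the second term of $\kappa$.* Let $\Delta=\nabla\varphi(x^{(r+1)})-\nabla\varphi(x^{(r)})$. On $\mathcal E_r$, consider the segment between these two iterates. Along it, all $m_e$ are bounded and all coordinates are at least $cL^{-1/2}$. Hence derivatives of $\varphi$ of order $k\le3$ are $O(L^{k/2})$ there.

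The increment of $x$ is $O(a_r\sqrt L)$ and has mean $-pa_r\nabla\varphi$. Taylor's formula gives
$$\|\mathbb E_r\Delta\|\le C\big(\eta\sqrt W+\eta^2\sqrt L\big).\tag{19}$$

Next we bound the variance of $\Delta$ from below. The move $(w_1,(1,1))$ decreases $u_1$ by
$$a_rm_{w_1}^2/u_1=a_rm_{w_1}^2\Pi/m_{d_1}\ge\tfrac23a_rm_{w_1}^2\Pi.$$
The function $\varphi$ is quadratic in $u_1$, with second derivative at least $\Pi^2$. So this move gives $\|\Delta\|\ge\frac23a_rm_{w_1}^2\Pi^3$, while the idle outcome gives $\Delta=0$. Both outcomes have probability at least $p$. With $Q=S^{6N\delta}$, (17) yields
$$\mathbb E_r\|\Delta-\mathbb E_r\Delta\|^2\ge c\,\eta^2L/Q\quad\text{on }\mathcal G_r.\tag{20}$$

We have
$$\mathbb E_rW_{r+1}=\|\nabla\varphi+\mathbb E_r\Delta\|^2+\mathbb E_r\|\Delta-\mathbb E_r\Delta\|^2 .$$
The first term is nonnegative. By (19) and $2\eta^2\sqrt{LW}\le\eta QW+\eta^3L/Q$, on $\mathcal E_r$ it is at least
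$$(1-C_1\eta Q)_+W-C\eta^3L/Q$$
for a constant $C_1$.

Put $Y_r=\mathbb E[W_r\mathbf 1_{\mathcal E_r}]$. Replacing $\mathcal E_r$ by $\mathcal E_{r+1}$ in $\mathbb E[W_{r+1}\mathbf 1_{\mathcal E_r}]$ loses at most $CL_r(r+1)\exp(-8\ell_r^2)$, which decays faster than every power of $r$. Since $\eta_r\to0$, (20) gives, for all large $r$,
$$Y_{r+1}\ge(1-C_1\eta_rQ_r)_+Y_r+c\,\eta_r^2L_r/Q_r .$$

Unroll this recursion over the last $\nu=\lceil1/(8C_1\eta_rQ_r)\rceil$ steps. Because $\nu=O(r^\beta)=o(r)$, the quantities $\eta_j,L_j,Q_j$ stay within a factor $2$ of their values at $r$. Each added term then retains weight at least $1-4(\nu-1)C_1\eta_rQ_r\ge1/2$. Hence
$$\mathbb EW_{r+1}\ge Y_{r+1}\ge c\,\eta_rL_r/Q_r^2=c\,a_rS_r^{2N-2-12N\delta}.\tag{21}$$

*Step 4: conclusion.* The quantity $S_r$ is of order $r^{(1-\beta)/(1+\delta)}$. As $\delta\to0$, the exponents of $r$ in (18) and (21) tend to $-(1-\beta)$ and $(2N-2)-(2N-1)\beta$. The larger of these is $-\kappa(\beta)$. Choosing $I$ large proves the gradient bound. The last inequality in (17) proves the growth bound on $\bigcap_j\mathcal E_j$. ∎

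### D. Proof of Part (b)

Take $I=N$ and $x^{(1)}=(1,\dots,1)$. Write $m=m_{d_1}=u_1\Pi$. Any prescribed sequence of $r$ moves has probability $p^r$. It therefore suffices to find one infinite sequence along which $\|\nabla\varphi\|$ grows doubly exponentially. Our sequence changes only $u_1,\dots,u_N$.

*Phase 1.* If $m>1/2$, apply the move $(w_1,(1,1))$, which multiplies $u_1$ by $1-a_r$. Otherwise apply the $d_1$-move to the smallest of $u_2,\dots,u_N$.

This rule keeps $m\in[1/4,1]$. A move of the second kind raises one $u_n^2$ by an amount in $[a_r/3,a_r]$. So the numbers $u_n^2$, $n\ge2$, lie in $[1,t_r]$ and differ from each other by at most $1$.

It follows that $u_1\ge t_r^{-(N-1)/2}/4$. The stepsizes spent on moves of the first kind thus sum to $O(1+\log t_r)$. Consequently $u_n^2\ge ct_r$ for all $n\ge2$, and at time $r$,
$$a_{2r}\Pi^2\ge c\,r^{N-1-N\beta}\to\infty.$$

*Phase 2.* Stop Phase 1 at a large time $r_0$ with $m\le1/2$ and $a_{2r_0}\Pi^2\ge3$. Apply the $d_1$-move to $u_1$ for the next $r_0$ iterations. Each multiplies $m-1$ by $1-a_r\Pi^2\le-2$. Thus $\mu_r=|m-1|$ satisfies $\mu_{2r_0}\ge2^{r_0-1}$. For large enough $r_0$, we have $a_r\sqrt{\mu_r}\ge4$ at $r=2r_0$.

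*Phase 3.* From then on, apply the $d_1$-move to whichever of $u_1,u_2$ has smaller magnitude. Call it $u$. The move multiplies $m-1$ by $1-a_rm^2/u^2$, and $m^2/u^2\ge m^2/|u_1u_2|\ge|m|$. If $a_r\sqrt{\mu_r}\ge4$, then
$$\mu_{r+1}\ge\big(a_r(\mu_r-1)-1\big)\mu_r\ge\mu_r^{3/2}\ge4\mu_r.$$
Since $a_{r+1}\ge a_r/2$, the condition $a_r\sqrt{\mu_r}\ge4$ persists. Hence $\mu_r$ grows doubly exponentially. So does $|\partial\varphi/\partial u_N|=\mu_r|m|/u_N$, because $u_N$ no longer changes. ∎

## Appendix C: Proof of Proposition 3

Under (4), $\alpha_r\rho_r^{N-1}=\gamma_r\rho_1^{N-1}\to0$. Beyond a deterministic index, Fact 1 therefore gives $\rho_{r+1}\le\rho_r+D\alpha_r$, and Lemma 1 gives
$$\mathbb E_rV_{r+1}\le(1+C\gamma_r^2)V_r-\frac{\alpha_r}{18N}\|P(\theta^{(r)})\|^2 .$$
The product $\prod_r(1+C\gamma_r^2)$ is finite, so $\mathbb E\sum_r\alpha_r\|P(\theta^{(r)})\|^2<\infty$. By supermartingale convergence, also $\sup_rf_r\le2\sup_rV_r<\infty$ almost surely.

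For large $r$ we have $\rho_{r+1}^N-\rho_r^N\le C\alpha_r\rho_r^{N-1}\le C\gamma_r$. Thus $\rho_r^N\le C\Gamma_r$ and $\alpha_r\ge c\gamma_r\Gamma_r^{-(1-1/N)}$ on every run. This proves the summability claim. Its two consequences follow from
$$\sum_{r\le R}\gamma_r\Gamma_r^{-(1-1/N)}\ge c\,\Gamma_R^{1/N}.$$

For nonnegative CPD, we combine the balancing identity for homogeneous models [12] with the absence of cancellation between nonnegative terms [13]. Fix a column $k$. Write $s_n=A_n(:,k)$ and $T=s_1\circ\cdots\circ s_N$.

For scalars $u\ge0$ and $w$, we have $|(u-w)_+^2-u^2+2uw|\le w^2$. So the increment of $J_n\|s_n\|^2$ is
$$-2\alpha_rJ_n\langle G_n(:,k),s_n\rangle\,\mathbf 1\{n\text{ is drawn}\}+O(\gamma_r^2f_r).$$
The first term has conditional mean $-\frac{2\alpha_r}N\langle M-X,T\rangle$, which does not depend on $n$. Its magnitude is at most $C\gamma_r(1+f_r)$, since $0\le T\le M$ entrywise.

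Therefore $J_n\|s_n\|^2-J_1\|s_1\|^2$ is the sum of a martingale and a remainder. Almost surely, the martingale has summable conditional variances and the remainder is an absolutely convergent series. These differences thus converge almost surely.

Finally, $\prod_n\|s_n\|=\|T\|\le\|M\|$ is almost surely bounded. If one $\|s_n\|$ diverged along a subsequence, all of them would, contradicting this bound. Hence $\sup_r\rho_r<\infty$ and $\inf_r\alpha_r/\gamma_r>0$ almost surely, which proves the last claim. ∎

## References

[1] X. Fu, S. Ibrahim, H.-T. Wai, C. Gao, and K. Huang, "Block-randomized stochastic proximal gradient for low-rank tensor factorization," arXiv:1901.05529.

[2] V. de Silva and L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM J. Matrix Anal. Appl.*, 2008.

[3] Y. Yu and H. Li, "A block-randomized stochastic method with importance sampling for CP tensor decomposition," arXiv:2103.04081.

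[4] W. Pu, S. Ibrahim, X. Fu, and M. Hong, "Stochastic mirror descent for low-rank tensor decomposition under non-Euclidean losses," arXiv:2104.14562.

[5] Z. Liu, Q. Wang, C. Cui, and Y. Xia, "Inertial accelerated stochastic mirror descent for large-scale generalized tensor CP decomposition," arXiv:2402.15771.

[6] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[7] V. Patel, S. Zhang, and B. Tian, "Global convergence and stability of stochastic gradient descent," arXiv:2110.01663.

[8] V. V. Mai and M. Johansson, "Stability and convergence of stochastic gradient clipping: Beyond Lipschitz continuity and smoothness," arXiv:2102.06489.

[9] G. M. Nguegnang, B. Bah, H. Rauhut, and U. Terstiege, "Convergence of stochastic gradient descent for learning linear neural networks," arXiv:2610.28561.

[10] E. Amid and M. K. Warmuth, "Reparameterizing mirror descent as gradient descent," *NeurIPS*, 2020.

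[11] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[12] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," *NeurIPS*, 2018.

[13] L.-H. Lim and P. Comon, "Nonnegative approximations of nonnegative tensors," *J. Chemometrics*, 2009.
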